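\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A Short Proof that Restricted Isometry Implies the Truncated Sparse Approximation Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Chen and Li proved that the condition $\delta=\delta_{t(k+|T^c|)}<\sqrt{(t-1)/t}$ implies the truncated sparse approximation property of order $k$. Their proof decomposes a vector into a convex combination of sparse vectors, averages a quadratic identity over the decomposition, and solves a quadratic inequality. We give a proof with none of these steps. It applies the restricted isometry property to a single set of columns and then uses the Cauchy--Schwarz inequality. It covers vectors and matrices for every $t>1$, and it lowers the noise constant from $2\sqrt{1+\delta}/(1-\delta^2)$ to the optimal value $1/\sqrt{1-\delta}$. The same argument gives the Dantzig selector estimate, in which we correct a misprinted constant. We also give a short proof of stable signal recovery by truncated $q$-norm minimization.

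\section{Introduction}\label{s1}

Many tasks in imaging, communications and statistics call for the reconstruction of a nearly sparse signal $x\in\mathbb{R}^n$ from data
\begin{align}\label{model}
b=Ax+z,
\end{align}
where $A\in\mathbb{R}^{m\times n}$ is known and $z$ is noise. We measure the noise either by $\|z\|_p$ with $1\le p\le\infty$ or, as for the Dantzig selector \cite{CT2007}, by $\|A^*z\|_\infty$. The symbol $\|z\|_\circ$ stands for whichever of these seminorms has been chosen. We write $x_S$ for the vector obtained from $x$ by setting the entries outside $S$ to zero, and $\sigma_k(x)_q$ for the $l_q$ distance from $x$ to the $k$-sparse vectors. ``Largest entries'' always refers to magnitude, with ties broken arbitrarily.

When some indices are believed to lie in the support of $x$, it is natural to penalize only the set $T$ of remaining indices. This leads to the program
\begin{align}\label{program}
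\min_y\ \|y_T\|_q^q\quad\text{subject to}\quad\|b-Ay\|_\circ\le\eta,
\end{align}
where $0<q\le1$. In 2010, Wang and Yin \cite{WY2010} studied the case $q=1$, $\eta=0$ through a truncated null space property. In 2018, Chen and Li \cite{CL2018} combined that property with the sparse approximation property of Sun \cite{S2011}. They showed that the resulting condition, recalled in Definition \ref{TSAP}, makes (\ref{program}) stable.

Their main result \cite[Theorem 3.5]{CL2018} derives this condition from the restricted isometry property. Let $s=k+|T^c|$, let $t\ge4/3$, and suppose that $\delta=\delta_{ts}<\sqrt{(t-1)/t}$. If $K\subset T$ indexes the $k$ largest entries of $x_T$, then
\begin{align}
\|x_K\|_2&\le D_1\|Ax\|_2+\beta\,\frac{\sigma_k(x_T)_1}{\sqrt k},\label{CL1}\\
\|x_K\|_2&\le D_2\|A^*Ax\|_\infty+\beta\,\frac{\sigma_k(x_T)_1}{\sqrt k},\label{CL2}
\end{align}
where
\begin{align}\label{CLconst}
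\beta=\frac{\delta}{\sqrt{(t-1)(1-\delta^2)}}<1,\qquad
D_1=\frac{2\sqrt{1+\delta}}{1-\delta^2},\qquad
D_2=\frac{2\sqrt{ts}}{1-\delta^2}.
\end{align}
Here $D_2$ is the constant that their argument yields. It is printed with $\sqrt{2s}$ in place of $\sqrt{ts}$, and in that form (\ref{CL2}) fails for large $t$; see Remark \ref{misprint}.

The threshold $\sqrt{(t-1)/t}$ is due to Cai and Zhang \cite{CZ2014}, who also showed that it is sharp for $t\ge4/3$. Their tool is the sparse representation of a polytope, which they proved by induction on the size of the support; see also Xu and Xu \cite{XX2013}. Foucart \cite{F2017} and Ranjan and Vidyasagar \cite{RV2016} developed this method to obtain the robust null space property, and the proof in \cite{CL2018} is an adaptation of Foucart's. The same constants $\beta$ and $D_1$ appear in the recent work of R.~Y.~Zhang \cite{Z2026} on the LASSO. An older and more direct method cuts $x$ into consecutive blocks, but it stops short of the sharp threshold. For $t=2$, Andersson and Str\"omberg \cite{AS2014} reached $4/\sqrt{41}$ with it, compared with $1/\sqrt2$. This suggests the following question.

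\begin{question}
Can (\ref{CL1}) and (\ref{CL2}) be proved up to the sharp threshold without decomposing $x$ into sparse vectors?
\end{question}

We show that they can. Let $h$ be the part of $x$ that carries $K\cup T^c$ and the other large entries. The rest of $x$ matters only through its inner product with the one vector $g=A^*Ah$. We therefore sort the entries of $g$, and apply the restricted isometry property to the support of $h$ together with the positions of the largest other entries of $g$.

Two ingredients come from earlier work. The threshold that defines $h$ is the one used in \cite{CZ2014,F2017,CL2018}. The estimate that produces the factor $\delta/\sqrt{1-\delta^2}$ is, in another form, the one behind the bound $4/\sqrt{41}$; see \cite{AS2014} and the proof of \cite[Theorem 6.13]{FR2013}. Our contribution is to join the two by choosing the columns from $g$. All proofs below are self-contained.

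The paper has three further sections. Section \ref{s2} recalls the truncated sparse approximation property and gives a short proof of stable signal recovery. Section \ref{s3}, which does not depend on the results of Section \ref{s2}, proves the main theorem for vectors and for matrices. Section \ref{s4} compares the proof with the earlier ones.

\section{Truncated Sparse Approximation and Stable Recovery}\label{s2}

In this section we fix integers $k\ge1$ and $d\ge0$ with $k+d\le n$. The number $d$ is the size of $T^c$. We reserve the letter $t$ for the order of restricted isometry.

\begin{definition}[{\cite[Definition 2.1]{CL2018}}]\label{TSAP}
Let $0<q\le1$ and $q\le r\le\infty$. The matrix $A$ has the \emph{$(n-d)$-truncated $(l_r,l_q)$ sparse approximation property} of order $k$ for $\|\cdot\|_\circ$, with constants $D$ and $\beta$, if
\begin{align}\label{TSAPineq}
\|v_K\|_r^q\le D\|Av\|_\circ^q+\beta k^{q/r-1}\sigma_k(v_T)_q^q
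\end{align}
whenever $v\in\mathbb{R}^n$, $|T^c|=d$, and $K\subset T$ indexes the $k$ largest entries of $v_T$.
\end{definition}

One application of (\ref{TSAPineq}), to a set chosen from the error vector, is enough for stable recovery.

\begin{theorem}\label{recovery}
Suppose that $A$ has the property in Definition \ref{TSAP} with $D>0$ and $0\le\beta<1$. Let $b$ be given by (\ref{model}) with $\|z\|_\circ\le\varepsilon\le\eta$, and let $\hat x$ be a minimizer of (\ref{program}) with $|T^c|=d$. Put
\[
\sigma=\sigma_k(x_T)_q^q,\qquad M=\frac{D(\varepsilon+\eta)^q+2\beta k^{q/r-1}\sigma}{1-\beta}.
\]
Then
\begin{align}\label{recbounds}
\|\hat x-x\|_r^q\le\Big(\frac nk\Big)^{q/r}M,\qquad
\|\hat x-x\|_q^q\le\Big(\frac dk+2\Big)k^{1-q/r}M+2\sigma.
\end{align}
\end{theorem}

\begin{proof}
Let $v=\hat x-x$, so that $\|Av\|_\circ\le\varepsilon+\eta$. Relabel the coordinates so that $|v_1|\ge\dots\ge|v_n|$, and put
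\[
P=\|v_{\{1,\dots,k\}}\|_r^q,\qquad Q=\sum_{j>k+d}|v_j|^q.
\]
Inequality (\ref{TSAPineq}) for the complement of $\{k+1,\dots,k+d\}$ gives
\begin{align}\label{PQ}
P\le D(\varepsilon+\eta)^q+\beta k^{q/r-1}Q.
\end{align}
Let $K\subset T$ index the $k$ largest entries of $x_T$. Since $x$ is feasible and $\|\cdot\|_q^q$ is subadditive,
\[
\|x_K\|_q^q+\sigma\ge\|\hat x_T\|_q^q\ge\|x_K\|_q^q-\|v_K\|_q^q+\|v_{T\setminus K}\|_q^q-\sigma.
\]
As $|T\setminus K|=n-k-d$, this and H\"older's inequality give
\begin{align}\label{QP}
Q\le\|v_{T\setminus K}\|_q^q\le\|v_K\|_q^q+2\sigma\le k^{1-q/r}P+2\sigma.
\end{align}
Substituting (\ref{QP}) into (\ref{PQ}) yields $P\le M$. Because the $|v_j|$ decrease,
\[
\|v\|_r^q\le\Big(\frac nk\Big)^{q/r}P,\qquad
\|v\|_q^q\le\frac{k+d}{k}\,k^{1-q/r}P+Q.
\]
Together with (\ref{QP}), these imply (\ref{recbounds}).
\end{proof}

\begin{remark}
Put $c=\max\{(d/k)^q,1\}$. In our notation, the bounds of \cite[Theorem 2.4]{CL2018} for the two errors are
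\[
\Big(c+1+\Big(\frac{n-d-k}{k}\Big)^{q/r}\Big)M
\quad\text{and}\quad
\Big(c\Big(\frac dk\Big)^{1-q/r}+2\Big)k^{1-q/r}M+2\sigma.
\]
If $r\ge1$ or $d\le k$, then $(d/k)^{q/r}\le c$, and both follow from (\ref{recbounds}). For the first, use the subadditivity of $u\mapsto u^{q/r}$.

When $r<1$ and $d>k$, that theorem needs a correction, which (\ref{recbounds}) supplies. Take $q=r=1/2$, $p=\infty$, $k=1$, $d=25$, $n=28$ and $Av=(v_j-v_n)_{j<n}$. Any two entries of $v$ differ by at most $2\|Av\|_\infty$, so (\ref{TSAPineq}) holds with $D=\sqrt2$ and $\beta=1/2$. For $x=0$, $\varepsilon=0$ and $\eta=1$, the indicator vector of $T^c$ is a minimizer. Its error $\|\hat x-x\|_q^q=25$ exceeds the second bound above, which equals $14\sqrt2$.
\end{remark}

\section{Truncated Sparse Approximation and Restricted Isometry}\label{s3}

In this section we prove the main theorem. We begin with the restricted isometry constants, defined in \cite{CT2005} for vectors and in \cite{RFP2010} for matrices. The Schatten norm $\|X\|_{S_p}$ is the $l_p$ norm of the vector $\lambda(X)$ of singular values of $X$.

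\begin{definition}\label{RIP}
For a positive integer $N$, the constant $\delta_N(A)$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|y\|_2^2\le\|Ay\|_2^2\le(1+\delta)\|y\|_2^2
\]
for all $N$-sparse vectors $y$. For a linear map $\mathcal{A}:\mathbb{R}^{m\times n}\to\mathbb{R}^l$, the constant $\delta_N(\mathcal{A})$ is defined in the same way, using matrices of rank at most $N$ and the norm $\|\cdot\|_{S_2}$.
\end{definition}

As in \cite{CZ2014}, a nonintegral order is rounded up. (With rounding down, (\ref{CL1}) would fail for $s=1$, $t=3/2$ and $A=(1\ \ 1)$.)

\subsection{Vector Case}\label{s3.1}

The following theorem contains (\ref{CL1}) and (\ref{CL2}), with the same $\beta$ and with noise constants smaller than those in (\ref{CLconst}).

\begin{theorem}\label{main}
Let $t>1$, $T\subset\{1,\dots,n\}$, $1\le k\le|T|$ and $s=k+|T^c|$. Suppose that $\delta=\delta_{ts}(A)<1$, and put $\beta=\delta/\sqrt{(t-1)(1-\delta^2)}$. Let $x\in\mathbb{R}^n$, and let $K\subset T$ index the $k$ largest entries of $x_T$. Then
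\begin{align}\label{mainineq}
\|x_{K\cup T^c}\|_2\le
\min\bigg\{\frac{\|Ax\|_2}{\sqrt{1-\delta}},\ \frac{\sqrt{ts}\,\|A^*Ax\|_\infty}{1-\delta}\bigg\}
+\beta\,\frac{\sigma_k(x_T)_1}{\sqrt s}.
\end{align}
Moreover, $\beta<1$ exactly when $\delta<\sqrt{(t-1)/t}$.
\end{theorem}

\begin{proof}
The last assertion follows by squaring. For (\ref{mainineq}), put $S=K\cup T^c$, $N=\lceil ts\rceil$, $\mu=N-s\ge1$ and $\rho=\delta/\sqrt{1-\delta^2}$. Define
\[
\alpha=\frac{\|x_{S^c}\|_1}{\mu},\qquad H=S\cup\{j:|x_j|>\alpha\},\qquad h=x_H,\qquad g=A^*Ah.
\]
Each index in $H\setminus S$ contributes more than $\alpha$ to $\|x_{S^c}\|_1=\mu\alpha$. Hence
\begin{align}\label{tail}
|H|<N,\qquad\|x_{H^c}\|_\infty\le\alpha,\qquad\|x_{H^c}\|_1\le(N-|H|)\alpha.
\end{align}
If $h=0$, there is nothing to prove. Otherwise we scale $x$ so that $\|h\|_2=1$, and we put $a=\langle g,h\rangle=\|Ah\|_2^2\ge1-\delta$.

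\medskip
\textbf{Step 1}. Choose the columns.

Let $J\subset H^c$ index the $N-|H|$ largest entries of $g$ outside $H$, with $J=H^c$ if there are fewer indices than that. In either case $|J|\le\mu$, and $\|x_{H^c}\|_1\le\alpha|J|$ by (\ref{tail}). Let $\gamma$ be the largest $|g_j|$ with $j\notin H\cup J$, or $0$ if there is no such $j$. Then $|g_j|\ge\gamma$ on $J$, so
\begin{align}\label{step1}
|\langle g,x_{H^c}\rangle|
\le\gamma\|x_{H^c}\|_1+\sum_{j\in J}(|g_j|-\gamma)|x_j|
\le\alpha\|g_J\|_1\le\alpha\sqrt\mu\,\|g_J\|_2.
\end{align}

\textbf{Step 2}. Apply the restricted isometry property.

Let $W=H\cup J$, and let $A_W$ consist of the columns of $A$ indexed by $W$. Since $|W|\le N$, the symmetric matrix $A_W^*A_W-I$ has its eigenvalues in $[-\delta,\delta]$. Applying it to $h$ gives $\|g_W-h\|_2\le\delta$. The vector $g_W-h$ has component $a-1$ along $h$, and it agrees with $g$ on $J$, where $h$ vanishes. Thus
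\[
(1-a)^2+\|g_J\|_2^2\le\delta^2.
\]
By the Cauchy--Schwarz inequality in $\mathbb{R}^2$, we get $\delta(1-a)+\sqrt{1-\delta^2}\,\|g_J\|_2\le\delta$, that is,
\begin{align}\label{step2}
\|g_J\|_2\le\rho a.
\end{align}

\textbf{Step 3}. Conclude.

By (\ref{step1}) and (\ref{step2}), $\langle Ah,Ax\rangle=a+\langle g,x_{H^c}\rangle\ge a(1-\rho\alpha\sqrt\mu)$. Dividing by $a$, we obtain
\[
\|x_S\|_2\le1\le\frac{\langle Ah,Ax\rangle}{a}+\rho\,\frac{\|x_{S^c}\|_1}{\sqrt\mu}.
\]
The inner product is at most $\sqrt a\,\|Ax\|_2$, and also at most $\|h\|_1\|A^*Ax\|_\infty$. Now (\ref{mainineq}) follows from $a\ge1-\delta$, $\|h\|_1\le\sqrt{N-1}\le\sqrt{ts}$, $\mu\ge(t-1)s$ and $\|x_{S^c}\|_1=\sigma_k(x_T)_1$.
\end{proof}

\begin{remark}\label{constants}
Since $\|x_K\|_2\le\|x_{K\cup T^c}\|_2$ and $s\ge k$, Theorem \ref{main} gives (\ref{CL1}) and (\ref{CL2}) with $D_1$ and $D_2$ replaced by the smaller numbers
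\[
\frac1{\sqrt{1-\delta}}=\frac{\sqrt{1-\delta^2}}{2}\,D_1
\qquad\text{and}\qquad
\frac{\sqrt{ts}}{1-\delta}=\frac{1+\delta}{2}\,D_2.
\]
The first is optimal, because equality holds for $A=\sqrt{1-\delta}\,I$ and $x$ supported on $K$. In particular, when $\delta<\sqrt{(t-1)/t}$, Theorem \ref{recovery} applies with $q=1$ and $r=2$, both to $l_2$ noise and to Dantzig selector noise.
\end{remark}

\begin{remark}\label{misprint}
The proof of \cite[Theorem 3.5]{CL2018} first obtains the factor $\sqrt{ts}$ and later writes it as $\sqrt{2s}$. As a result, the statement there has $D_2'=2\sqrt{2s}/(1-\delta^2)$ in place of $D_2$. Theorem \ref{main} gives (\ref{CL2}) even with $D_2'$ whenever $(1+\delta)\sqrt t\le2\sqrt2$. Under the hypothesis $\delta<\sqrt{(t-1)/t}$, this includes all $t\le81/32$.

In general, however, a factor of order $\sqrt t$ is necessary. Let $L$ be a positive integer, and take $n=t=64L^2+1$, $k=1$ and $T^c=\emptyset$. Let
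\[
x=(3L,\underbrace{1,\dots,1}_{16L^2},0,\dots,0),
\]
so that $\|x\|_2=5L$. Let $R$ be the orthogonal reflection that exchanges $x$ and $5Le_1$, and put $A=(I-\frac35R)^{1/2}$. Then $\delta_t=3/5$ and $A^*Ax=x-3Le_1$. Hence
\[
\|x_K\|_2=3L,\qquad\|A^*Ax\|_\infty=1,\qquad\beta\,\sigma_1(x)_1=\frac{3}{32L}\cdot16L^2=\frac{3L}{2}.
\]
The constant in (\ref{CL2}) must therefore be at least $3L/2=\frac3{16}\sqrt{t-1}$. For $L\ge3$ this exceeds $D_2'=25\sqrt2/8$.

To get an example with fewer rows than columns, take the direct sum of $A$ with a $(2t-1)\times2t$ matrix whose rows are an orthonormal basis of $(1,\dots,1)^\perp$, and pad $x$ with zeros. The new block has $\delta_t=1/2$, so none of the quantities above changes.
\end{remark}

\subsection{Matrix Case}\label{s3.2}

The matrix version follows by restricting $\mathcal{A}$ to the singular directions of $X$, a device of Oymak, Mohan, Fazel and Hassibi \cite{OMFH2011}. Given a singular value decomposition $X=\sum_j\lambda_j(X)u_jv_j^*$, we write $X_S=\sum_{j\in S}\lambda_j(X)u_jv_j^*$.

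\begin{theorem}\label{matrix}
Let $t>1$, $T\subset\{1,\dots,\min\{m,n\}\}$, $1\le k\le|T|$ and $s=k+|T^c|$. Suppose that $\delta=\delta_{ts}(\mathcal{A})<1$, and define $\beta$ as in Theorem \ref{main}. Let $X\in\mathbb{R}^{m\times n}$, and let $K\subset T$ index the $k$ largest entries of $\lambda(X)_T$. Then
\[
\|X_{K\cup T^c}\|_{S_2}\le
\min\bigg\{\frac{\|\mathcal{A}(X)\|_2}{\sqrt{1-\delta}},\ \frac{\sqrt{ts}\,\|\mathcal{A}^*\mathcal{A}(X)\|_{S_\infty}}{1-\delta}\bigg\}
+\beta\,\frac{\sigma_k(\lambda(X)_T)_1}{\sqrt s}.
\]
\end{theorem}

\begin{proof}
Put $x=\lambda(X)$ and $Ay=\mathcal{A}\big(\sum_jy_ju_jv_j^*\big)$. The matrix $\sum_jy_ju_jv_j^*$ has rank $\|y\|_0$ and Frobenius norm $\|y\|_2$, so $\delta_{ts}(A)\le\delta$. Moreover, $Ax=\mathcal{A}(X)$ and
\[
|(A^*Ax)_j|=|u_j^*\,\mathcal{A}^*\mathcal{A}(X)\,v_j|\le\|\mathcal{A}^*\mathcal{A}(X)\|_{S_\infty}.
\]
The claim follows from Theorem \ref{main}, whose constants increase with $\delta$.
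\end{proof}

\section{Conclusions and Discussion}\label{s4}

We have derived the truncated sparse approximation property from the condition $\delta_{t(k+|T^c|)}<\sqrt{(t-1)/t}$, for vectors and for matrices (Theorems \ref{main} and \ref{matrix}). The proofs in \cite{CZ2014,CL2018} start from the same splitting of $x$ and then take three steps, each of which is now avoided.

First, they represent $x_{H^c}$ as a convex combination of sparse vectors. We need only bound one linear form on the polytope described by (\ref{tail}). This is the dual side of their representation, and it takes the single line (\ref{step1}). A related bound in terms of restricted orthogonality constants appears in \cite{CZ2013}. Keeping $\|g_J\|_2$ on the right of (\ref{step1}) is what lets us compare it with $a$.

Second, they average an identity between squared norms, with coefficients tuned to $t$ or to $\delta$. In its place we use (\ref{step2}), which is a fact of plane geometry: a point within distance $\delta$ of a unit vector makes an angle of at most $\arcsin\delta$ with it, and $\rho$ is the tangent of that angle.

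Third, they solve a quadratic inequality for $\|h\|_2$. Our final inequality is linear, and it gives the optimal $l_2$ noise constant directly.

We have also reduced stable signal recovery to the two inequalities (\ref{PQ}) and (\ref{QP}). That argument uses a fixed set $T$ of coordinates. It does not extend to the minimization of the trailing singular values of a matrix, and the analogous statement \cite[Theorem 2.10]{CL2018} needs a stronger hypothesis. To see this, let $\mathcal{A}(X)=X-\frac16(\operatorname{tr}X)I$ on $6\times6$ matrices. Any two singular values of $X$ differ by at most $2\|\mathcal{A}(X)\|_{S_2}$. So the matrix form of (\ref{TSAPineq}) holds with $q=r=k=1$, $p=2$, $d=3$, $D=2$ and $\beta=1/2$. Yet $X=\operatorname{diag}(1,1,1,0,0,0)$ and $X-I$ have the same measurements, and the last three singular values of each are zero. Theorem \ref{matrix} is not affected by this example.

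Finally, our proof is valid for $1<t<4/3$, but the threshold $\sqrt{(t-1)/t}$ is not sharp in that range (see the account in \cite{Z2026}). We do not know whether a similar choice of columns reaches the sharp threshold $t/(4-t)$ there.

\end{document}
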